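# A short proof of local convergence for the distributed Newton method with backward Euler prediction

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the tracking theorem of Sun, Zhu and Xu for the distributed Newton method with backward Euler prediction. The objective is smooth and strongly convex, and its Hessian splitting contracts with a factor $\rho<1$, which is automatic when the coupling terms are convex. For every step size $0<\gamma\le1$, the asymptotic error is $O\big((1-\gamma+\gamma\rho^{K+1})h^2\big)+O(h^4)$, provided that the sampling period $h$ and the initial error are small and the approximation level $K$ is large. It is $O(h^4)$ if, in addition, $\gamma=1$ and $\rho^{K+1}\le h^2$. The proof consists of two Taylor estimates, a change of variable and one induction. Our bound has the form reached at the end of the original argument. The original statement prints the coefficient as $(1-\gamma)\rho^{K+1}$, and an example shows that this must be corrected.

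**Keywords:** time-varying optimization; prediction-correction strategy; distributed Newton method; tracking error

**Mathematics Subject Classification:** 49M15, 90C25

## 1. Introduction

In time-varying distributed optimization, the nodes of a network cooperate to follow the minimizer of a cost that changes while they compute. Such problems arise in resource allocation, estimation, control and robotics [1, 2]. The cost is sampled with a period $h$, and only a few rounds of communication fit between two samples. An algorithm is therefore judged by its asymptotic distance from the optimal trajectory.

Methods that only correct the last iterate have an error of order $O(h)$ [3]. A prediction step lowers the error to $O(h^2)$, and to $O(h^4)$ when the correction is a Newton step [4]. Simonetto et al. [2] decentralized this scheme by truncating a series for the inverse Hessian, following the Network Newton method [5]. Lin et al. [6] proposed a cheaper prediction, the linear extrapolation of the last two iterates. Sun, Zhu and Xu [7] combined this prediction with the correction of [2] in the DeNSP algorithm. Their main result [7, Theorem 1] places its asymptotic error between $O(h^2)$ and $O(h^4)$.

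The proof in [7] takes 64 numbered displays. It estimates an auxiliary vector field and its derivatives, and it treats the iterates as samples of a solution of the associated differential equation. Kamijima, Marumo and Takeda [8, Remark 3.9] observed that the same identification in [6] is not valid in general. Their own analysis of extrapolation is the simplest that we know and the closest to ours. It applies the triangle inequality directly to the errors, and for linear extrapolation it requires the correction to reduce the error by a factor below $1/3$ [8, Assumption 3.3 and Theorem 3.7]. A Newton step of size $\gamma$ has a factor close to $1-\gamma$, so this route reaches only $\gamma>2/3$, whereas [7] allows $0<\gamma\le1$.

We make one linear change of variable before taking norms. The contributions are the following:

1) We prove the local tracking theorem for all $0<\gamma\le1$, under the smoothness, strong convexity and splitting bounds used in [7]. A single induction keeps the iterates near the trajectory, gives a linear rate and bounds the asymptotic error. It needs no auxiliary vector field and no bound on the gradient.

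2) We show by examples that the coefficient of $h^2$ printed in [7, Theorem 1] has to be replaced by one of the form derived in [7, (6.63)], and that the splitting bound cannot be omitted.

The ingredients are known. The second difference estimate for the prediction is used in [8], and the estimate for the correction is the usual one for inexact Newton steps [2, 9]. The complex characteristic roots behind our change of variable appear in the analysis of momentum methods on quadratics by O'Donoghue and Candès [10, Section 4], who follow Polyak [11]. Kolafa [12] studied the stability of extrapolation followed by one damped correction in molecular dynamics. Triangularizing a matrix and then weighting the coordinates is the classical way to construct a contracting norm [13, Lemma 5.6.10]. What we add is an explicit norm of this kind, which reduces the nonlinear, time-varying problem to one scalar inequality. Our proofs invoke none of these results.

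Section 2 states the problem, and Section 3 recalls the algorithm. Section 4 presents the convergence theorem and compares it with the statement in [7]. Section 5 contains the examples, and Section 6 concludes. The proofs are in the Supplementary section.

## 2. Preliminaries

Let $\mathcal G=(V,E)$ be a connected undirected graph with $n$ nodes. Node $i$ has the neighbor set $N^i$ and a variable $\mathbf x^i\in\mathbb R^p$, and $\mathbf x\in\mathbb R^{np}$ stacks these variables. The problem of [2, 7] is to track

$$
\mathbf x^*(t):=\arg\min_{\mathbf x\in\mathbb R^{np}}F(\mathbf x;t),\qquad F:=f+g,\qquad t\ge0, \tag{2.1}
$$

where

$$
f(\mathbf x;t)=\sum_{i\in V}f^i(\mathbf x^i;t),\qquad
g(\mathbf x;t)=\sum_{i\in V}g^{i,i}(\mathbf x^i;t)+\sum_{(i,j)\in E}g^{i,j}(\mathbf x^i,\mathbf x^j;t).
$$

For example, a penalized resource allocation problem has the edge terms $g^{i,j}=\beta^{-2}\|\mathbf x^i-\mathbf x^j-\mathbf b^{ij}(t)\|^2$. In this example, and in the general formulation of [2], each term of $g$ is convex.

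**Notation:** We write $\|\cdot\|$ for the Euclidean norm of a real or complex vector and for the induced norm of a matrix or tensor. Subscripts of $\nabla$ indicate partial derivatives. The imaginary unit is $\mathrm i$, and $\mathbf 1$ is the vector of ones. The sampling times are $t_k=t_0+kh$, and $\mathbf x_k^*:=\mathbf x^*(t_k)$.

## 3. Algorithm

### 3.1. The dynamical system

Under Assumptions 1–3 below, $\mathbf x^*(t)$ is the unique solution of $\nabla_{\mathbf x}F(\mathbf x;t)=0$, and it is twice differentiable by the implicit function theorem. Differentiating this equation twice along the trajectory gives

$$
\nabla_{\mathbf{xx}}F\,\dot{\mathbf x}^*=-\nabla_{t\mathbf x}F,\qquad
\nabla_{\mathbf{xx}}F\,\ddot{\mathbf x}^*=-\nabla_{\mathbf{xxx}}F[\dot{\mathbf x}^*,\dot{\mathbf x}^*]-2\nabla_{\mathbf xt\mathbf x}F\,\dot{\mathbf x}^*-\nabla_{tt\mathbf x}F. \tag{3.1}
$$

### 3.2. Discrete prediction and correction

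Starting from $\mathbf x_0$, DeNSP predicts

$$
\mathbf x_{1|0}=\mathbf x_0,\qquad \mathbf x_{k+1|k}=2\mathbf x_k-\mathbf x_{k-1}\quad(k\ge1). \tag{3.2}
$$

Split the Hessian as $\mathbf H:=\nabla_{\mathbf{xx}}F=\mathbf D-\mathbf B$, where $\mathbf D$ is its block diagonal part. For a step size $0<\gamma\le1$ and an approximation level $K\ge0$, the correction is

$$
\mathbf x_{k+1}=\mathbf x_{k+1|k}-\gamma\,\mathbf P\,\nabla_{\mathbf x}F,\qquad
\mathbf P:=\sum_{\tau=0}^{K}(\mathbf D^{-1}\mathbf B)^\tau\mathbf D^{-1}, \tag{3.3}
$$

with all derivatives evaluated at $(\mathbf x_{k+1|k};t_{k+1})$. This is the iteration (3.15)–(3.16) analyzed in [7]. Algorithm 1 gives its local form, with the signs determined by (3.3).

**Algorithm 1: DeNSP at node $i$.** For $k=0,1,2,\dots$:

1. Form $\mathbf x^i_{k+1|k}$ by (3.2) and share it with the neighbors.
2. Evaluate $\nabla_{\mathbf x^i}F$, $\mathbf D^{ii}$ and $\mathbf B^{ij}$ for $j\in N^i$. Set $\mathbf c^i=(\mathbf D^{ii})^{-1}\nabla_{\mathbf x^i}F$.
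3. Repeat $K$ times: share $\mathbf c^i$, then replace it by $(\mathbf D^{ii})^{-1}\big(\nabla_{\mathbf x^i}F+\sum_{j\in N^i}\mathbf B^{ij}\mathbf c^j\big)$.
4. Set $\mathbf x^i_{k+1}=\mathbf x^i_{k+1|k}-\gamma\mathbf c^i$.

## 4. Convergence analysis

The first three assumptions are made for all $\mathbf x$ and all $t\ge0$.

**Assumption 1.** *There are constants $0<m_1\le M_1$ such that every $f^i$ is twice differentiable in $\mathbf x^i$ and $m_1\mathbf I\preceq\nabla_{\mathbf x^i\mathbf x^i}f^i\preceq M_1\mathbf I$.*

**Assumption 2.** *The terms of $g$ are twice differentiable in $\mathbf x$, and $0\preceq\nabla_{\mathbf{xx}}g\preceq L_1\mathbf I$ for a constant $L_1>0$.*

**Assumption 3.** *The map $\nabla_{\mathbf x}F$ is twice differentiable in $(\mathbf x,t)$, with*

$$
\|\nabla_{t\mathbf x}F\|\le D_0,\quad \|\nabla_{\mathbf{xxx}}F\|\le D_1,\quad \|\nabla_{\mathbf xt\mathbf x}F\|\le D_2,\quad \|\nabla_{tt\mathbf x}F\|\le D_3 .
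$$

By Assumptions 1 and 2, the eigenvalues of $\mathbf H$, and hence those of its block diagonal part $\mathbf D$, lie in $[m_1,M_1+L_1]$. As in [7], the theorem also involves a constant $0<\rho<1$ that bounds the splitting at the predicted points:

$$
\|\mathbf D^{-1/2}\mathbf B\mathbf D^{-1/2}\|\le\rho. \tag{4.1}
$$

For the problem as formulated in [2], such a constant always exists.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let each term of $g$ be convex in $\mathbf x$. If $\ell>0$ bounds the norms of the diagonal blocks of $\nabla_{\mathbf{xx}}g$, then (4.1) holds with $\rho=(1+m_1/\ell)^{-1}$. One may always take $\ell=L_1$.*

*Proof.* See Supplementary A. □

The value $\rho=(1+2m_1/L_1)^{-1}$ used in [7] corresponds to $\ell=L_1/2$. This choice is admissible after doubling the upper bound $L_1$ if necessary.

Denote the tracking error and the prediction error by

$$
\mathbf e_k:=\mathbf x_k-\mathbf x_k^*,\qquad \mathbf y_k:=\mathbf x_{k+1|k}-\mathbf x^*_{k+1},
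$$

and put

$$
\Delta:=\frac{D_1D_0^2}{m_1^3}+\frac{2D_2D_0}{m_1^2}+\frac{D_3}{m_1},\qquad
b:=\frac{D_1}{m_1},\qquad
\varepsilon:=\sqrt{\frac{M_1+L_1}{m_1}}\;\rho^{K+1}.
$$

**Proposition 1.** *Let Assumptions 1–3 and (4.1) hold, and let $\varepsilon\le1$. Then $\|\mathbf y_0\|\le\|\mathbf e_0\|+hD_0/m_1$, and for every $k\ge0$,*

$$
\mathbf y_{k+1}=2\mathbf e_{k+1}-\mathbf e_k-\mathbf d_k,\qquad \|\mathbf d_k\|\le\Delta h^2, \tag{4.2}
$$

$$
\mathbf e_{k+1}=(1-\gamma)\mathbf y_k+\gamma\mathbf r_k,\qquad \|\mathbf r_k\|\le\varepsilon\|\mathbf y_k\|+b\|\mathbf y_k\|^2. \tag{4.3}
$$

*Proof.* See Supplementary B. □

**Theorem 1.** *Let Assumptions 1–3 and (4.1) hold, and fix $0<\gamma\le1$. There are $\bar K$ and $\bar h,\bar R>0$, depending only on $\gamma$ and the constants in these hypotheses, such that DeNSP satisfies*

$$
\limsup_{k\to\infty}\|\mathbf x_k-\mathbf x^*(t_k)\|\le\frac{16\Delta}{\gamma^2}\,(1-\gamma+\gamma\varepsilon)\,h^2+\frac{256\,b\Delta^2}{\gamma^3}\,h^4 \tag{4.4}
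$$

*whenever $K\ge\bar K$, $h\le\bar h$ and $\|\mathbf x_0-\mathbf x^*(t_0)\|\le\bar R$. The asymptotic error is thus*

$$
O\big((1-\gamma+\gamma\rho^{K+1})h^2\big)+O(h^4),
$$

*with constants independent of $h$, $K$ and $\mathbf x_0$. If moreover $\gamma=1$ and $\rho^{K+1}\le h^2$, it is $O(h^4)$.*

*Proof.* See Supplementary C. □

Theorem 1 covers the same iteration, initialization and step sizes as [7, Theorem 1]. The two statements differ in three respects.

*The gradient bound is removed.* Assumption 3 of [7] also requires $\|\nabla_{\mathbf x}F\|\le D_4$ everywhere. No strongly convex function satisfies this, since $\|\nabla_{\mathbf x}F\|\ge m_1\|\mathbf x-\mathbf x^*(t)\|$. We do not use it, even locally.

*The splitting bound is stated explicitly.* Before its theorem, [7, (4.5)] quotes the inequality $0\preceq\mathbf D^{-1/2}\mathbf B\mathbf D^{-1/2}\preceq\rho\mathbf I$, which implies (4.1) with the same $\rho$. The weaker form (4.1) is the appropriate one, because this matrix has trace zero and is positive semidefinite only when $\mathbf B=0$. Example 2 shows that Assumptions 1–3 alone do not ensure convergence.

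*The coefficient of $h^2$ is corrected.* Formula (4.7) of [7] reads $O(h^2\rho^{K+1}(1-\gamma))+O(h^4)$. The derivation there ends instead with a sum of $1-\gamma$ and a multiple of $\gamma\rho^{K+1}$ [7, (6.63)], as in (4.4). For fixed $K$ and $\gamma<1$, both forms mean $O(h^2)$, and Theorem 1 gives the printed formula. For $\gamma=1$ and fixed $K$, or with constants uniform in $K$, the printed formula is false by Example 1.

## 5. Examples

Both examples are quadratic with $p=1$, and can be solved by hand. For a quadratic cost, identity (B.1) below gives (4.3) with $\mathbf r_k=(\mathbf D^{-1}\mathbf B)^{K+1}\mathbf y_k$ exactly, for every $K$.

**Example 1 (the coefficient of $h^2$).** Take two nodes with

$$
f^i=\tfrac12(x^i-\cos t)^2,\qquad g=\tfrac12(x^1-x^2)^2,\qquad t_0=0.
$$

Then $\mathbf x^*(t)=\mathbf 1\cos t$, $\mathbf D=2\mathbf I$ and $\mathbf B\mathbf 1=\mathbf 1$. Assumptions 1–3 and (4.1) hold with $m_1=M_1=1$, $L_1=2$ and $\rho=(1+2m_1/L_1)^{-1}=1/2$.

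Put $\psi=1-\gamma+\gamma\rho^{K+1}\in(0,1)$ and $z=e^{\mathrm ih}$. If $\mathbf x_0$ is a multiple of $\mathbf 1$, then $\mathbf e_k=\xi_k\mathbf 1$, where

$$
\xi_{k+2}-2\psi\xi_{k+1}+\psi\xi_k=-\psi\operatorname{Re}\big[(z-1)^2z^k\big].
$$

Both characteristic roots have modulus $\sqrt\psi<1$. Hence $\xi_k-\operatorname{Re}(Az^k)\to0$, with

$$
A=-\frac{\psi(z-1)^2}{z^2-2\psi z+\psi},\qquad |A|\ge\frac{\psi|z-1|^2}{4}=\psi\sin^2\frac h2 .
$$

The argument of $Az^k$ comes within $h/2$ of a multiple of $2\pi$ infinitely often. For $0<h\le1$, it follows that

$$
\limsup_{k\to\infty}\|\mathbf e_k\|\ge\sqrt2\,\psi\sin^2\frac h2\cos\frac h2\ge\frac14\big(1-\gamma+\gamma\rho^{K+1}\big)h^2. \tag{5.1}
$$

For each $\gamma$, the first term of (4.4) therefore has the correct order in both $h$ and $K$. In particular, an $O(h^4)$ error requires $\gamma=1$ and $\rho^{K+1}=O(h^2)$ here. The iterates stay bounded, so a local bound on the gradient would not change this conclusion.

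The example also explains why we do not use [7, Proposition 1], which bounds $\|\mathbf y_k\|$ by $(1+O(h))\|\mathbf e_k\|+O(h^2)$. Fix $\xi_0\ne0$ and $\gamma=1$, and let $h\to0$ and $K\to\infty$. Then $\mathbf e_1\to0$ while $\mathbf y_1\to-\mathbf e_0$, so that bound fails.

**Example 2 (the splitting bound).** On a triangle, take $f^i=\frac12(x^i)^2$, $g^{i,i}=(x^i)^2$ and $g^{i,j}=2x^ix^j$, so that $g=(x^1+x^2+x^3)^2$. Assumptions 1–3 hold and $\mathbf x^*\equiv0$, but $\mathbf D^{-1}\mathbf B\mathbf 1=-\frac43\mathbf 1$.

Let $K$ be odd, and put $\psi=1-\gamma+\gamma(4/3)^{K+1}>1$. If $\mathbf x_0=\xi_0\mathbf 1$ with $\xi_0>0$, then $\mathbf x_k=\xi_k\mathbf 1$, where $\xi_1=\psi\xi_0$ and $\xi_{k+2}=\psi(2\xi_{k+1}-\xi_k)$. By induction, $\xi_{k+1}\ge\psi\xi_k>0$. The iterates thus diverge for every odd $K$, however small $h$ and $\xi_0$ are.

## 6. Conclusions

The DeNSP errors obey a stable linear recurrence, perturbed by the curvature of the optimal trajectory and by the error of the approximate Newton step. In triangular form, this recurrence is controlled by one induction. Under Assumptions 1–3 and (4.1), this proves the local tracking bound for every step size in $(0,1]$, when $h$ is small and $K$ is large. For $\gamma=1$, a number of communication rounds of order $\log(1/h)$ per sample gives an $O(h^4)$ error, and Example 1 shows that this order is needed in general. We have not optimized the constants or their dependence on $\gamma$.

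## Supplementary

### A. Proof of Lemma 1

Let $\mathbf G$ be the block diagonal part of $\nabla_{\mathbf{xx}}g$. Then $\mathbf G-\mathbf B=\nabla_{\mathbf{xx}}g\succeq0$. The Hessian of an edge term stays positive semidefinite when its two off-diagonal blocks change sign, since this is a conjugation by $\operatorname{diag}(\mathbf I,-\mathbf I)$. Summing over all terms of $g$ gives $\mathbf G+\mathbf B\succeq0$.

Since $0\preceq\mathbf G\preceq\ell\mathbf I$, we have $\mathbf D\succeq m_1\mathbf I+\mathbf G\succeq(1+m_1/\ell)\mathbf G$. Hence $\pm\mathbf B\preceq\mathbf G\preceq\rho\mathbf D$, which is (4.1). Finally, Assumption 2 gives $\mathbf G\preceq L_1\mathbf I$. □

### B. Proof of Proposition 1

*Prediction.* By (3.1) and $\|\mathbf H^{-1}\|\le1/m_1$, we have $\|\dot{\mathbf x}^*\|\le D_0/m_1$ and $\|\ddot{\mathbf x}^*\|\le\Delta$. The first bound gives the claim on $\mathbf y_0=\mathbf e_0+\mathbf x_0^*-\mathbf x_1^*$. By (3.2), the identity in (4.2) holds with

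$$
\mathbf d_k=\mathbf x^*_{k+2}-2\mathbf x^*_{k+1}+\mathbf x^*_k=\int_{t_k}^{t_{k+1}}\big(\dot{\mathbf x}^*(t+h)-\dot{\mathbf x}^*(t)\big)\,dt,
$$

and the second bound gives $\|\mathbf d_k\|\le\Delta h^2$.

*Correction.* Evaluate all derivatives at $(\mathbf x_{k+1|k};t_{k+1})$. By (3.3), the identity in (4.3) holds with $\mathbf r_k=\mathbf y_k-\mathbf P\nabla_{\mathbf x}F$. Since $\mathbf D^{-1}\mathbf H=\mathbf I-\mathbf D^{-1}\mathbf B$, the product $\mathbf{PH}$ telescopes to $\mathbf I-\mathbf Q$, where $\mathbf Q:=(\mathbf D^{-1}\mathbf B)^{K+1}$. The gradient vanishes at $\mathbf x^*_{k+1}$, so Taylor's formula gives $\nabla_{\mathbf x}F=\mathbf H\mathbf y_k-\mathbf s$ with $\|\mathbf s\|\le\frac12D_1\|\mathbf y_k\|^2$. Therefore

$$
\mathbf r_k=\mathbf Q\mathbf y_k+\mathbf P\mathbf s. \tag{B.1}
$$

Writing $\mathbf Q=\mathbf D^{-1/2}(\mathbf D^{-1/2}\mathbf B\mathbf D^{-1/2})^{K+1}\mathbf D^{1/2}$ and using (4.1), we obtain $\|\mathbf Q\|\le\varepsilon\le1$. Then $\|\mathbf P\|=\|(\mathbf I-\mathbf Q)\mathbf H^{-1}\|\le2/m_1$, and (4.3) follows from (B.1). □

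### C. Proof of Theorem 1

*The change of variable.* Let $q=1-\gamma$, and let $\lambda=q+\mathrm i\sqrt{q\gamma}$, a root of $z^2-2qz+q$. Then

$$
\lambda+\bar\lambda=2q,\qquad \lambda^2=q(2\lambda-1),\qquad |\lambda|=\sqrt{q}\le1-\frac\gamma2,\qquad |2\lambda-1|=1 .
$$

Set $\mathbf w_k:=\lambda\mathbf y_k-\mathbf e_k$. By (4.2), $\mathbf w_{k+1}=(2\lambda-1)\mathbf e_{k+1}-\lambda(\mathbf e_k+\mathbf d_k)$. Substituting $\mathbf e_{k+1}=q\mathbf y_k+\gamma\mathbf r_k$ here and in (4.2) gives the triangular system

$$
\begin{aligned}
\mathbf y_{k+1}&=\bar\lambda\,\mathbf y_k+(\mathbf w_k-\mathbf d_k)+2\gamma\,\mathbf r_k,\\
\mathbf w_{k+1}&=\lambda\,(\mathbf w_k-\mathbf d_k)+(2\lambda-1)\gamma\,\mathbf r_k .
\end{aligned} \tag{C.1}
$$

*The induction.* Define

$$
\Phi_k:=\|\mathbf y_k\|+\frac4\gamma\|\mathbf w_k\|,\qquad
Y_k:=\frac4\gamma\Big(1-\frac\gamma4\Big)^k\Big(2\|\mathbf e_0\|+\frac{D_0h}{m_1}\Big)+\frac{16\Delta h^2}{\gamma^2}.
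$$

We have $\varepsilon\to0$ as $K\to\infty$, and $Y_0\to0$ as $h$ and $\|\mathbf e_0\|$ tend to zero. We can therefore choose $\bar K$, $\bar h$ and $\bar R$ so that the conditions of the theorem imply

$$
\varepsilon+bY_0\le\frac{\gamma}{24}. \tag{C.2}
$$

In particular $\varepsilon\le1$, as Proposition 1 requires. We claim that $\Phi_k\le Y_k$ for all $k$.

Since $1+\frac4\gamma|\lambda|\le\frac4\gamma-1$, we have $\Phi_0\le\frac4\gamma(\|\mathbf y_0\|+\|\mathbf e_0\|)\le Y_0$. Suppose that $\Phi_k\le Y_k$. Then $\|\mathbf y_k\|\le Y_0$, so (4.3) and (C.2) give $\|\mathbf r_k\|\le\frac\gamma{24}\|\mathbf y_k\|$. Taking norms in (C.1) yields

$$
\begin{aligned}
\Phi_{k+1}&\le\Big(1-\frac\gamma2\Big)\|\mathbf y_k\|+\Big(\frac4\gamma-1\Big)\|\mathbf w_k-\mathbf d_k\|+6\|\mathbf r_k\|\\
&\le\Big(1-\frac\gamma4\Big)\Phi_k+\frac{4\Delta h^2}{\gamma}\;\le\;Y_{k+1},
\end{aligned} \tag{C.3}
$$

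which proves the claim.

Thus $\|\mathbf y_k\|\le Y_k$ for all $k$, and (4.3) gives

$$
\|\mathbf e_{k+1}\|\le(1-\gamma+\gamma\varepsilon)Y_k+\gamma bY_k^2. \tag{C.4}
$$

Since $Y_k\to16\Delta h^2/\gamma^2$, this proves (4.4). If $\gamma=1$ and $\rho^{K+1}\le h^2$, then $1-\gamma+\gamma\varepsilon=\varepsilon=O(h^2)$, and the right-hand side of (4.4) is $O(h^4)$. □
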